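# Overfitting in Multiclass SVM: Pairwise Losses Can Need a Sample Size Quadratic in the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiclass SVM of Weston and Watkins, and the modified logistic regression that approximates it, add up one penalty for each wrong class. Zhang et al. (2003) saw this approach overfit on a text collection with many categories. We determine the worst-case statistical price of such pairwise losses for linear classifiers with $m$ features and a large even number $C$ of classes, when the data follow a multinomial logistic model with polynomially bounded weights. To reach a small excess error $\varepsilon$, exact minimization needs $\Omega(mC^2/\varepsilon^2)$ examples, for every convex nonincreasing penalty with negative derivative at zero and every ridge parameter. The pairwise logistic loss attains this bound up to a logarithm, while softmax regression needs only $\tilde O(mC/\varepsilon^2)$ examples. For softmax averaged over all sets of $r$ negative classes, with $r$ at most a small constant times $C$, the answer is $\tilde\Theta(mC^2/(r\varepsilon^2))$. We also separate pairwise losses from the 1-versus-rest SVM. Finally, with standard Gaussian features, the pairwise logistic loss can inflate the asymptotic variance of irrelevant weights by $C^{1/2+o(1)}$.

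## 1. Introduction

A problem with $C$ classes can be split into $C$ binary problems or solved in a single optimization. The standard example of the second approach is the multiclass SVM (Weston & Watkins, 1999), whose loss compares the correct class with each wrong class in turn. The same pairwise form appears in smooth approximations to SVM and in scalable substitutes for softmax regression (Titsias, 2016).

Zhang et al. (2003) approximated the multiclass SVM by a multiclass modified logistic regression, which we call MMLR. It beat the 1-versus-rest SVM on a collection with 28 categories. With 255 categories it lost, scoring 16.91% in Micro-F1 against 19.57%, although its training score exceeded 90%. They called for further investigation. Counting parameters does not explain the difference, since both methods fit about $mC$ weights.

Here we show that the pairwise form itself can cause overfitting. An example whose label is tied with many other classes gets about $C$ times the weight of an example with one serious rival. Label noise in ambiguous documents can therefore outweigh the evidence in informative ones. We prove three results for linear classifiers, with $\varepsilon\le1/100$, $m\ge8$ and $C$ large and even in the first two.

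1. **A tight quadratic law.** There is a multinomial logistic model on which all convex nonincreasing pairwise losses with negative derivative at zero need $\Omega(mC^2/\varepsilon^2)$ examples. This holds even if the loss and the ridge parameter are chosen in hindsight. Up to logarithms, the pairwise logistic loss matches the bound on every such model with polynomially bounded weights, and softmax regression does better by a factor $C$.
2. **A separation from 1-versus-rest.** On the same distribution, if $\varepsilon\ge C^{-1/2}$, the 1-versus-rest SVM succeeds with $\tilde O(mC/\varepsilon^2)$ examples.
3. **An exact exponent for Gaussian features.** With orthogonal class weights, we find the power of $C$ by which the pairwise logistic loss inflates the asymptotic variance of irrelevant weights.

Section 2 defines the losses and discusses earlier work. Section 3 proves the lower and upper bounds. Section 4 treats the 1-versus-rest method, Section 5 treats Gaussian features, and Section 6 concludes.

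## 2. Reviews and Related Works

### 2.1. Multinomial Logistic Regression

A linear classifier has scores $f_k(x)=w_k^Tx+b_k$, where $x\in\mathbb R^m$ and $k=1,\dots,C$. It predicts the class with the highest score, breaking ties by a fixed order of the classes. Its *excess error* is its misclassification probability minus the Bayes error. We write $W$ for the matrix with rows $w_k^T$, and $\|W\|$ for its Frobenius norm.

Let $\mathcal P(B)$ be the set of distributions with $\|x\|\le1$ and
$$p_k(x)=\Pr(y=k\mid x)\propto\exp(w_k^{*T}x),\qquad \|W^*\|\le B .$$
Given $n$ independent examples and a loss $\ell$, we minimize
$$\frac1n\sum_{i=1}^n\ell(f(x_i),y_i)+\lambda\|W\|^2. \tag{1}$$
The intercepts are either unpenalized, as in Zhang et al. (2003), or absent.

### 2.2. Pairwise Losses

A *pairwise loss* has the form
$$\ell(f,y)=\sum_{k\ne y}\phi(f_y-f_k),$$
where $\phi:\mathbb R\to\mathbb R$ is convex, nonincreasing and differentiable at zero, with $\phi'(0)<0$. The condition at zero is the usual one for consistency in binary classification (Bartlett et al., 2006). The differences $f_y-f_k$ are the *margins*.

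The multiclass SVM has $\phi(t)=\max\{0,2-t\}$, and MMLR has $\phi(t)=\gamma^{-1}\ln(1+e^{-\gamma(t-2)})$. The squared hinge and the exponential loss also qualify.

For $1\le r\le C-1$, we also define
$$\ell_r(f,y)=\Lambda\;\mathbb E_S\ln\Big(1+\sum_{k\in S}e^{f_k-f_y}\Big),\qquad \Lambda=\frac{C-1}{r},$$
where $S$ is a uniformly random set of $r$ wrong classes. This is the objective behind softmax training with $r$ freshly sampled uniform negatives. The loss $\ell_1$ is the pairwise logistic loss, which is MMLR without its margin shift, and $\ell_{C-1}$ is the softmax loss.

By a *loss of order* $r$ we mean any pairwise loss if $r=1$, and $\ell_r$ if $r\ge2$.

### 2.3. Related Works

Rifkin and Klautau (2004) and Doğan et al. (2016) compared multiclass formulations, largely by experiment. T. Zhang (2004), Tewari and Bartlett (2007) and Wang and Scott (2020) studied what these losses predict with unlimited data. Daniely et al. (2012) showed that the hypothesis classes of multiclass SVM and 1-versus-rest both have dimension $\tilde\Theta(mC)$. That governs minimization of the 0-1 loss, and our result shows that it does not govern minimization of (1). Lei et al. (2019) gave norm-based upper bounds for multiclass losses.

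The loss $\ell_1$ is the one-vs-each bound of Titsias (2016). It is a composite likelihood, and such estimators are known to be at most as efficient as maximum likelihood (Liang & Jordan, 2008). Ma and Collins (2018) proved that softmax with sampled negatives becomes efficient as the number of negatives grows.

The closest work is that of Khetan and Oh (2016) on rank aggregation. They showed that when a choice is broken into pairs, the pairs should be down-weighted according to the number of alternatives. Our lower bound exploits the same imbalance, although every example here has the same $C$ alternatives. To our knowledge, no earlier work gives a quadratic lower bound for pairwise multiclass losses or the exponent in Section 5.

Our upper bound uses the standard exponential-moment method for likelihood estimators (Barron & Cover, 1991; T. Zhang, 2006), and its case $r=C-1$ is classical.

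## 3. Sample Complexity

We first record how the losses weight an example. We then construct the hard distribution, prove the lower bound, and match it from above.

### 3.1. Weights in the Loss Function

Scaling a loss only changes $\lambda$, so in Sections 3.1–3.3 we normalize pairwise losses to have $\phi'(0)=-1$. Let $\mathbf 1_k$ be the $k$th unit vector of $\mathbb R^C$.

**Proposition 1** *A loss of order $r$ is convex in $f$ and invariant under relabeling of the classes. Each of its subgradients has the form $\sum_{k\ne y}\alpha_k(f,y)(\mathbf 1_k-\mathbf 1_y)$ with $\alpha_k\ge0$. Write $A=\sum_{k\ne y}\alpha_k$. For any choices of subgradients:*

*(a) If $j\ne k$ and $f_j\ge f_k$, then $\alpha_k(f,j)\le\min\{1,\alpha_j(f,k)\}$.*

*(b) If $y\notin T$ and every class in $T$ scores at least as high as every class outside $T$, then $\sum_{k\in T}\alpha_k(f,y)\ge|T|/(2r)$.*

*(c) If $f_y-f_k$ is strictly larger than some margin of $(f',y')$, then $\alpha_k(f,y)\le A(f',y')$.*

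The Appendix contains the proof. By (a), one beaten rival contributes weight at most 1. By (b), an example with about $C$ unbeaten rivals has weight at least of order $C/r$.

### 3.2. A Hard Distribution

**Theorem 2** *There is an absolute constant $K$ with the following property. Let $m\ge8$, $r\ge1$ and $0<\varepsilon\le1/100$, and let $C\ge K^2r$ be even. Put $N=mC^2/\varepsilon^2$. Then there is a distribution in $\mathcal P(N^{15})$ such that, for each $n$ with*
$$KmC\le n\le\frac{mC^2}{Kr\varepsilon^2},$$
*the following holds with probability at least $0.9$. For all losses of order $r$ and all $\lambda\ge0$ simultaneously, every minimizer of (1), with or without intercepts, has excess error greater than $\varepsilon$.*

Throughout, $K$ is sufficiently large. Set
$$d=\lfloor m/2\rfloor-3,\qquad \mu=\tanh\theta=40\varepsilon,\qquad \beta=\sqrt{r/C},\qquad \rho=N^{-6}.$$
Then $2d\le m\le 9d$ and $\theta\le2\mu$.

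Name the classes $(a,s)$, with *topic* $a\in\{1,\dots,C/2\}$ and sign $s=\pm1$. The two classes of a topic are *siblings*. We use $2d+6$ coordinates:

- unit vectors $e_1,\dots,e_d$ and $h_0,\dots,h_d$;
- three coordinates holding a topic code $c(a)=(1,a,a^2)$;
- two coordinates holding $z_{\rm long}=(\rho,0)$ or $z_{\rm short}=(-\rho^2,\rho^2)$.

The distribution $Q$ draws each of three kinds of document with probability $1/3$. In the table, $a$, $l\in\{1,\dots,d\}$, $u=\pm1$ and $z\in\{z_{\rm long},z_{\rm short}\}$ are uniform and independent.

| Kind | Features | Label |
|---|---|---|
| Focused | $c(a)+ue_l$ | $(a,s)$, where $\mathbb E[s\mid a,l,u]=u\tanh\theta$ |
| Diffuse | $h_l+\beta ue_l$ | $(a,s)$, where $\mathbb E[s\mid a,l,u]=u\tanh(\beta\theta)$ |
| Probe | $h_0+uz$ | $(1,u)$ |

A focused document reveals its topic and a diffuse one does not. The probes serve only to rule out strong regularization.

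We check that $Q$ is almost a logistic model. Let $V$ give class $(a,s)$ the code weights $(-a^2,2a,-1)$ and no others. Its score on $c(a')$ is $-(a-a')^2$, and $\|V\|\le C^3$. The vector $z^*=(\rho^{-1},\rho^{-1}+\rho^{-2})$ has inner product 1 with both $z_{\rm long}$ and $z_{\rm short}$. With $R=\ln(100NC)$, put
$$w^*_{(a,s)}=\theta s\sum_le_l+RV_{(a,s)}+R\,[a=1]\,(h_0+sz^*).$$
Let $Q'$ have the features of $Q$ and logistic labels with these weights. Its total variation distance from $Q$ is at most $Ce^{-R}=1/(100N)$. So samples of size $n\le N$ from $Q$ and $Q'$ can be coupled to agree with probability at least $0.99$, and excess errors differ by at most $1/(50N)<\varepsilon/3$.

All features have norm at most $C^2$. Dividing them by $C^2$ puts $Q'$ in $\mathcal P(N^{15})$ and only rescales $\lambda$. This is the distribution of Theorem 2. It suffices to work with the unscaled $Q$ and prove excess error at least $4\varepsilon/3$ with probability at least $0.95$.

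### 3.3. Lower Bound

A *cell* is a pair $(a,l)$. For each sign $u$ it has a *focused slot* and a *diffuse slot*, holding the examples of that kind generated with $(a,l,u)$. Every slot has expected size $\nu=n/(3dC)$. The assumptions of Theorem 2 give
$$\nu\ge K/2,\qquad \mu\sqrt\nu\le70\sqrt{C/(Kr)}. \tag{2}$$

The *surplus* $Z$ of a slot is its number of labels $(a,u)$ minus its number of labels $(a,-u)$. A cell is *misleading* if both diffuse slots have $Z\le-\sqrt\nu/150$ and both focused slots have $Z\le2\mu\nu+15\sqrt\nu$.

**Lemma 3** *With probability at least $0.95$, the sample contains a long probe and at least 21% of the cells are misleading.*

**Proof.** Call a cell regular if its four slot sizes lie in $[\nu/2,2\nu]$. By Chebyshev's inequality, a cell is irregular with probability at most $16/\nu$. By Markov's inequality, at least 99% of the cells are regular with probability at least $1-1600/\nu$.

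Condition on the slot of every example. The surpluses are now independent. Consider a slot of size $n'$ in a regular cell.

If the slot is focused, Chebyshev's inequality gives $Z\le\mu n'+10\sqrt{n'}$ with probability at least $0.99$.

If it is diffuse, $Z$ is a sum of $n'$ independent signs, each with mean at most $\beta\theta\le1/K$. By (2), $0\le\mathbb EZ\le2\beta\mu n'\le200\sqrt{n'/K}$. For large $K$, the Berry–Esseen theorem gives $\Pr(Z\le-\sqrt{n'}/100)\ge0.48$.

Thus regular cells are misleading independently, each with probability at least $0.48^2\cdot0.99^2>0.225$. There are at least $K^2/2$ cells, so Hoeffding's inequality gives the claim about cells. A long probe is missing with probability $(5/6)^n$. ■

The rest of the argument is deterministic. Fix such a sample, a loss, $\lambda$ and a minimizer $(W,b)$, and put $G=2\lambda nW$. By optimality there are subgradients $\xi_i=\sum_{k\ne y_i}\alpha_{ik}(\mathbf 1_k-\mathbf 1_{y_i})$ with
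$$G=-\sum_i\xi_ix_i^T, \tag{3}$$
and with $\sum_i\xi_i=0$ if intercepts are fitted.

Write $A_i=\sum_k\alpha_{ik}$, and let $\alpha_i^{\rm sib}$ be the weight on the sibling of $y_i$. Let $M$ be the sum of $A_i-\alpha_i^{\rm sib}$ over all focused examples.

**Lemma 4** *If the minimizer classifies both short probe points correctly, then $M+4\|G\|\le1$.*

**Proof.** Under $V$, a focused example has margin 0 against its sibling and margin at least 1 against every other wrong class. All other examples have zero margins. Taking the inner product of (3) with $V$ gives
$$M\le\langle G,V\rangle\le C^3\|G\|.$$
This settles the case $\lambda=0$, so let $\lambda>0$.

*Step 1: the weights decay quickly.* Write $f_{(1,+)}-f_{(1,-)}=o+u\,v^Tz$ at the probe $h_0+uz$. Here $v$ is the difference of the two classes' weights on the probe coordinates. Both short probes are classified correctly, and one of them must be won strictly. Hence $v^Tz_{\rm short}>0$ and $|o|\le v^Tz_{\rm short}$. In particular $W\ne0$.

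By (3),
$$2\lambda nv=F_{\rm long}z_{\rm long}+F_{\rm short}z_{\rm short},$$
where each $F$ is the sum of $A_i+\alpha_i^{\rm sib}$ over the probes of that length. Proposition 1(a) gives $F_{\rm short}\le nC$. The inner product with $z_{\rm short}$ gives $0<-\rho^3F_{\rm long}+2\rho^4F_{\rm short}$. Therefore $F_{\rm long}\le\tau:=2\rho nC$.

A long probe in the sample thus has $A_i\le\tau$. Its margin against its sibling is at most $v^T(z_{\rm short}+z_{\rm long})\le t_0:=2\rho\|W\|$. Write $t_{ik}$ for the margins of the sample. Proposition 1(c) yields
$$\alpha_{ik}\le\tau\quad\text{whenever }t_{ik}>t_0. \tag{4}$$

*Step 2: if $\alpha_{ik}>0$, then $t_{ik}\le3C^3\|W\|$.* We always have $|(w_j-w_k)^Tx|\le2C^2\|W\|$, which suffices when there are no intercepts.

Otherwise, sort the intercepts. Suppose a gap larger than $3C^2\|W\|$ separates an upper set $T$ from a lower set containing a label of the sample. At every point, each class of $T$ then beats each class outside $T$ by more than $t_0$. Summing the coordinates of $\sum_i\xi_i=0$ over $T$ gives
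$$\sum_{i:\,y_i\in T}\ \sum_{k\notin T}\alpha_{ik}=\sum_{i:\,y_i\notin T}\ \sum_{k\in T}\alpha_{ik}.$$
The left side is at most $nC\tau<1/(2C)$ by (4). The right side is at least $1/(2r)$ by Proposition 1(b), a contradiction.

So every class occurring in the sample has an intercept within $3(C-1)C^2\|W\|$ of the largest. If class $k$ does not occur, then $\sum_i\xi_i=0$ forces $\alpha_{ik}=0$ for all $i$. This proves Step 2.

*Step 3: the regularizer is negligible.* By (3) and the condition on intercepts,
$$\|G\|\|W\|=\langle G,W\rangle=\sum_{i,k}\alpha_{ik}t_{ik}.$$
Terms with $t_{ik}\le0$ are nonpositive. Terms with $0<t_{ik}\le t_0$ are at most $t_0$, by Proposition 1(a). The other terms are at most $3C^3\tau\|W\|$, by (4) and Step 2. Hence $\|G\|\le6\rho n^2C^5$. Since $n\le N$ and $C^2\le N/8$,
$$M+4\|G\|\le12\rho n^2C^8\le1.\qquad■$$

Call a cell $(a,l)$ *solved* if $(a,u)$ scores at least as high as $(a,-u)$ at $c(a)+ue_l$ for both signs $u$, and strictly higher for at least one. Because ties follow a fixed order, a cell is solved whenever both of its focused points receive the Bayes label.

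**Proof of Theorem 2.** Misclassifying a short probe point costs excess error $1/12>4\varepsilon/3$. We may therefore assume the conclusion of Lemma 4. We show that very few misleading cells are solved.

Fix a cell $(a,l)$ that is both misleading and solved. Put $D_i=\xi_{i,(a,+)}-\xi_{i,(a,-)}$. Let $\Gamma_u$ be the sum of $D_i$ over all examples at the diffuse point $h_l+\beta ue_l$. Let $\Phi$ be the sum of $u_iD_i$ over all focused examples with index $l$, of any topic. The coordinates $h_l$ and $e_l$ of (3) give
$$|\Gamma_++\Gamma_-|\le2\|G\|,\qquad|\beta(\Gamma_+-\Gamma_-)+\Phi|\le2\|G\|. \tag{5}$$

*The focused examples.* Weights on non-sibling classes contribute at most $M$ to $|\Phi|$. This covers the whole contribution of examples from other topics.

At the point $c(a)+ue_l$, the remaining contribution is $-2\alpha_i^{\rm sib}$ for a label $(a,u)$ and $+2\alpha_i^{\rm sib}$ for a label $(a,-u)$. Match opposite labels in pairs. Since the cell is solved, Proposition 1(a) shows that each pair contributes at least 0, and each unmatched label $(a,u)$ at least $-2$. Since the cell is misleading,
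$$\Phi\ge-2(4\mu\nu+30\sqrt\nu)-M .$$
Combining this with (5), $\beta\le1$ and Lemma 4 gives
$$\beta\,u\Gamma_u\le4\mu\nu+31\sqrt\nu\qquad\text{for both signs }u. \tag{6}$$

*The diffuse examples.* In a solved cell, $(a,+)$ has a strictly larger weight on $e_l$ than $(a,-)$. So for some sign $u$, class $(a,u)$ strictly beats $(a,-u)$ at $h_l+\beta ue_l$. Assign the cell to such a sign. Let $J$ be the number of other classes scoring at least as high as $(a,-u)$ at this point.

The labels $(a,-u)$ at this point outnumber the labels $(a,u)$ by at least $\sqrt\nu/150$. Set the excess examples aside. Each contributes at least $A_i\ge J/(2r)$ to $u\Gamma_u$, by Proposition 1(b).

The total loss of the remaining examples at this point is convex in the scores. It is unchanged when the two siblings' scores are exchanged. The subgradient inequality for this exchange shows that each of its subgradients $\xi$ satisfies
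$$(\xi_{(a,u)}-\xi_{(a,-u)})(f_{(a,u)}-f_{(a,-u)})\ge0 .$$
So these examples contribute at least 0 in total, and
$$u\Gamma_u\ge\frac{J\sqrt\nu}{300\,r}. \tag{7}$$

*Counting cells.* From (2), (6), (7) and $C\ge Kr$,
$$J\le300\sqrt{rC}\,(4\mu\sqrt\nu+31)\le10^5C/\sqrt K .$$
Fix $l$ and $u$. Among the cells assigned to them, take the one whose class $(a,-u)$ scores lowest at $h_l+\beta ue_l$. Its value of $J$ counts its sibling and one class from each of the other cells. So there are at most $10^5C/\sqrt K$ such cells.

For each $l$ there are $C/2$ cells and two signs. For large $K$, at most 1% of all cells are therefore both misleading and solved. By Lemma 3, at least a fifth of the $dC/2$ cells are unsolved.

Each unsolved cell has a focused point, of probability $1/(3dC)$, with conditional excess error at least $\mu$. The excess error is thus at least $\mu/30=4\varepsilon/3$. The event of Lemma 3 depends on neither the loss nor $\lambda$, so the conclusion holds for all of them at once. ■

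### 3.4. Upper Bound

**Theorem 5** *Let $B\ge1$ and $1\le r\le C-1$. Minimize (1) with the loss $\ell_r$, no intercepts and $\lambda=1/(nB^2)$. For every distribution in $\mathcal P(B)$, with probability at least $0.9$ the excess error is at most*
$$5\sqrt{\frac{mC^2\ln(3BCn^2)}{rn}}.$$

**Proof.** Put $\Delta_W(x,y)=[\ell_r(Wx,y)-\ell_r(W^*x,y)]/\Lambda$. For a set $T$ of $r+1$ classes, let $p^T$ and $q^T$ be the softmax distributions of $W^*x$ and $Wx$ conditioned on $T$. Let $p(T)=\sum_{k\in T}p_k(x)$, and define
$$H_W(x)=\binom{C-1}{r}^{-1}\sum_Tp(T)\Big(1-\sum_{k\in T}\sqrt{p_k^Tq_k^T}\Big).$$
The coefficients $p(T)/\binom{C-1}r$ sum to 1.

Since $\Delta_W=\mathbb E_S\ln(p_y^T/q_y^T)$ with $T=S\cup\{y\}$, Jensen's inequality gives $\mathbb E[e^{-\Delta_W/2}\mid x]\le1-H_W(x)$. So for each fixed $W$,
$$\mathbb E\exp\Big(n\,\mathbb E_xH_W-\tfrac12\sum_i\Delta_W(x_i,y_i)\Big)\le1. \tag{8}$$

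Comparing the minimizer $\hat W$ with 0 gives $\|\hat W\|^2\le CnB^2$. Comparing it with $W^*$ gives $\sum_i\Delta_{\hat W}(x_i,y_i)\le1$.

The ball of radius $B\sqrt{Cn}$ has a $1/n$-net with at most $(3BCn^2)^{mC}$ points. Moving to the nearest net point changes every $\ln q_k^T$ by at most $2/n$. It therefore changes $\Delta_W$ by at most $2/n$ and $H_W$ by at most $1/n$. Markov's inequality in (8) and a union bound over the net give, with probability at least $0.9$,
$$n\,\mathbb E_xH_{\hat W}\le\tfrac52+\ln10+mC\ln(3BCn^2)\le3mC\ln(3BCn^2).$$

Suppose that at $x$ the Bayes class is $j$ and $\hat W$ predicts $k\ne j$. For each $T$ containing both, $q_k^T\ge q_j^T$. The bracket in $H_{\hat W}$ equals $\frac12\|\sqrt{p^T}-\sqrt{q^T}\|^2$, so it is at least $\frac14\big(\sqrt{p_j^T}-\sqrt{p_k^T}\big)^2$. There are $\binom{C-1}r/\Lambda$ such sets. Hence
$$H_{\hat W}(x)\ge\frac{(\sqrt{p_j}-\sqrt{p_k})^2}{4\Lambda}\ge\frac{(p_j-p_k)^2}{8\Lambda}.$$
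The squared excess error is therefore at most $8\Lambda\,\mathbb E_xH_{\hat W}$, and $\Lambda\le C/r$. ■

Under the assumptions of Theorem 2, the worst-case sample size of $\ell_r$ over $\mathcal P(N^{15})$ is thus $\tilde\Theta(mC^2/(r\varepsilon^2))$. No pairwise loss improves on $\ell_1$ by more than a logarithm, while softmax regression needs only $\tilde O(mC/\varepsilon^2)$ examples.

## 4. Comparison with 1-versus-Rest

The 1-versus-rest SVM fits each score $f_k$ separately, using the binary hinge loss, a ridge penalty and a free intercept.

**Theorem 6** *Take the distribution of Theorem 2 with $r=1$ and $\varepsilon\ge C^{-1/2}$. Let $KmC\ln(mC)/\varepsilon^2\le n\le N$. With probability at least $0.9$, the 1-versus-rest SVM has excess error at most $1/C$ for all sufficiently small $\lambda>0$.*

**Proof.** We again sample from $Q$. Now $\mu^2\nu\ge K\ln(mC)$. By Bernstein's inequality and a union bound, the following all hold with probability at least $0.95$:

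- every focused slot has surplus at least $\mu\nu/2$, and at least $\mu\nu/2$ labels $(a,-u)$;
- every diffuse slot has at most $2\nu$ examples;
- all four probe points occur.

Fix a class $(a,s)$ and an affine score $f$, with weight $\theta_l$ on $e_l$. We compare $f$ with a score $f^\circ$ that has no intercept and the following weights:

- $s$ on every $e_l$, and $2V_{(a,s)}$ on the code;
- $f(h_l)-\beta|\theta_l-s|$ on $h_l$, for $l\ge1$;
- $sz^*$ on the probe coordinates if $a=1$, and $-1$ on $h_0$ otherwise.

The score $f^\circ$ has zero hinge loss on probes and on focused examples of other topics.

Put $t_{lu}=su\,f(c(a)+ue_l)$. For $f^\circ$ this quantity equals 1. The total loss of the corresponding focused slot is convex in $t_{lu}$. At 1, its left slope is at most $-\mu\nu/2$ and its right slope is at least $\mu\nu/2$. So $f^\circ$ saves at least $(\mu\nu/2)|t_{lu}-1|$ on this slot.

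At the two diffuse points with index $l$, we have $0\le f-f^\circ\le2\beta|\theta_l-s|$. Only the positive examples there can gain loss, and there are at most $4\nu$ of them. Since $t_{l,+}+t_{l,-}=2s\theta_l$, their loss grows by at most $4\beta\nu\sum_u|t_{lu}-1|$.

We have $\mu\ge40\beta$, so $\mu\nu/2-4\beta\nu\ge1$. Consequently, if $f$ is zero or has the wrong sign at any focused or probe point, its total loss exceeds the minimum by at least 1.

As $\lambda\to0$, the total loss of the SVM solution tends to the minimum. For small $\lambda$, the Bayes class is then the only class with a positive score at each focused or probe point. At a diffuse point, any prediction has conditional excess error at most $2\beta\theta/C\le1/C$. The excess error under $Q$ is at most $1/(3C)$, and passing to $Q'$ completes the proof. ■

For example, take $\varepsilon=1/100$. From a sample size of order $mC\ln(mC)$ up to one of order $mC^2$, the 1-versus-rest SVM has excess error at most $1/C$, while every pairwise loss has excess error above $1/100$.

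The next statement confirms that MMLR leaves cells unsolved because of sampling noise rather than bias.

**Proposition 7** *Take the MMLR loss with any $\gamma>0$ and $\lambda>0$, and replace the average in (1) by the expectation under $Q$. Then every minimizer solves every cell.*

**Proof.** By strict convexity, the minimizer is unique up to a common shift of the intercepts. The objective is invariant under exchanging all siblings while negating the coordinates $e_l$ and the two probe coordinates. So siblings have equal intercepts, equal code weights and equal weights on each $h_l$.

Let $j=(a,+)$ and $k=(a,-)$, and suppose that $(w_j-w_k)^Te_l\le0$. At a point with $x^Te_l>0$ we then have $f_j\le f_k$ and $p_j\ge p_k$. The conditional risk there is the sum of $(p_j-p_k)\ell(f,j)$ and a differentiable convex function symmetric in $f_j$ and $f_k$. Its derivative along $\mathbf 1_j-\mathbf 1_k$ is therefore nonpositive, and it is negative at the diffuse point. All these signs reverse when $x^Te_l<0$.

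Moving $w_j$ along $e_l$ and $w_k$ along $-e_l$ thus gives the risk a negative derivative and the penalty a nonpositive one. This contradicts optimality. Hence $(w_j-w_k)^Te_l>0$, and the cell is solved. ■

## 5. Gaussian Features

The distribution of Section 3 was designed to be hard. A polynomial loss of efficiency also occurs in a simple Gaussian model.

Let $x\sim N(0,I_m)$ with $m>C$, and let
$$p_k(x)\propto e^{f_k},\qquad f_k=tLx_k,\qquad L=\sqrt{2\ln C}.$$
In this section $x_k$ denotes a coordinate of $x$. The features with index above $C$ are irrelevant to the label, so any weight on them is overfitting. We minimize (1) with $\lambda=0$, no intercepts and the normalization $\sum_kw_k=0$.

**Theorem 8** *Fix $0<t<2$. For each irrelevant feature $l$, as $n\to\infty$, $\sqrt n\,\hat w_{k,l}$ converges in law to a centered normal variable. Let its variance be $V_{\rm pair}$ for $\ell_1$ and $V_{\rm soft}$ for softmax regression. Then, as $C\to\infty$,*
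$$\frac{V_{\rm pair}}{V_{\rm soft}}=C^{\eta(t)+o(1)},\qquad \eta(t)=\begin{cases}t^2/3,&t\le1,\\ 2t-1-2t^2/3,&t\ge1.\end{cases}$$
*In particular, $\eta(3/2)=1/2$.*

**Proof.** We use the following theorem on convex M-estimators (Niemiro, 1992). Suppose the risk has a unique minimizer with positive definite Hessian $H$, and the loss gradient is square integrable near it, with covariance $\Sigma$ at it. Then $\sqrt n$ times the estimation error converges in law to $N(0,H^{-1}\Sigma H^{-1})$.

For both losses, the gradient has conditional mean zero at the true scores and is bounded by a multiple of $\|x\|$. The Hessian is positive definite under our normalization. So the theorem applies.

*Reduction to two moments.* An irrelevant feature is centered and independent of the other features and of the label. Its $C$ weights therefore form a separate block, with matrices $H_0=\mathbb E\nabla_f^2\ell$ and $\Sigma_0=\mathbb E\nabla_f\ell\,\nabla_f\ell^T$. By symmetry, both are multiples of the projection onto vectors with zero sum. The variance is thus $\operatorname{tr}\Sigma_0/(\operatorname{tr}H_0)^2$ times a factor depending only on $C$.

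For softmax, both traces equal $\mathbb E(1-\|p\|^2)$. For $\ell_1$ we have $A=\sum_{k\ne y}p_k/(p_y+p_k)$, so $\mathbb EA^2\le\operatorname{tr}\Sigma_0\le2\,\mathbb EA^2$. Also, summing over ordered pairs,
$$\operatorname{tr}H_0=\mathbb E\sum_{j\ne k}\frac{2p_j^2p_k}{(p_j+p_k)^2}=\mathbb E\sum_{j\ne k}\frac{p_jp_k}{p_j+p_k}=\mathbb EA .$$
Up to a factor 2, the ratio of variances is therefore
$$\mathbb E(1-\|p\|^2)\cdot\frac{\mathbb EA^2}{(\mathbb EA)^2}. \tag{9}$$

*Gaussian estimates.* We have $\mathbb Ee^{vLx_k}=C^{v^2}$. The Gaussian tail estimate and Chernoff's bound give the following fact for fixed $0<v<1$.

(∗) Except with probability smaller than every power of $C$, at least $C^{1-v^2-o(1)}$ of the indices $2\le k\le C$ have $x_k\ge vL+1$.

By (∗) and a union bound, the two largest scores are both $tL^2(1+o(1))$ with probability tending to 1. Their gap is then $o(\ln C)$. Since $1-\|p\|^2\ge1-\max_kp_k$, the first factor of (9) is $C^{-o(1)}$.

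Let $U=\sum_{k=2}^Ce^{f_k}$. Put $\zeta=1+t^2$ for $t\le1$ and $\zeta=2t$ for $t\ge1$. This is the free energy of the random energy model (Derrida, 1981). Since $\zeta=\sup_{0<v<1}(1-v^2+2tv)$, fact (∗) gives $U\ge C^{\zeta-\delta}$ for each fixed $\delta>0$, except with probability smaller than every power of $C$.

Conversely, $U\le C^{\zeta+o(1)}$ with probability tending to 1. For $t\le1$ this is Markov's inequality. For $t\ge1$, use $U\le(\sum_{k\le C}e^{Lx_k})^t$ and apply Markov's inequality to the inner sum.

*The moments of $A$.* We claim that, for $q=1,2$,
$$\mathbb EA^q=C^{\kappa_q+o(1)},\qquad \kappa_q=q+1-\zeta+\frac{t^2}{q+1}.$$
Note that $\kappa_2>\kappa_1>0$. By symmetry, $\mathbb EA^q=C\,\mathbb E[p_1A_1^q]$, where $A_1=\sum_{k\ge2}(1+e^{f_1-f_k})^{-1}$.

For the upper bound, condition on $x_1$. Then $A_1$ is a sum of independent variables in $[0,1]$. If $\bar A$ is its mean, its second moment is at most $\bar A^2+\bar A$. For $0\le v\le t$, the inequality $(1+e^{-z})^{-1}\le e^{vz/t}$ gives $\bar A\le C^{1+v^2}e^{-vLx_1}$. With $v=t/(q+1)$,
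$$\mathbb E[e^{f_1}\bar A^q]\le C^{q(1+v^2)+(t-qv)^2}=C^{q+t^2/(q+1)} .$$
Now use $p_1\le e^{f_1}/U$ and $U\ge C^{\zeta-\delta}$. The exceptional event contributes $o(1)$, because $A_1\le C$. Letting $\delta\to0$ gives the upper bound for both values of $q$.

For the lower bound, take the same $v$, which is less than 1. The event $x_1\in[vL,vL+1]$ has probability $C^{-v^2-o(1)}$. Independently of it, the event in (∗) and the upper bound on $U$ hold with probability tending to 1. On these events, $A_1\ge C^{1-v^2-o(1)}$ and $p_1\ge e^{f_1}/(2U)\ge C^{2tv-\zeta-o(1)}$. The resulting exponent is
$$1-v^2+2tv-\zeta+q(1-v^2)=\kappa_q .$$

Substituting in (9) gives the exponent $\kappa_2-2\kappa_1=\zeta-1-2t^2/3=\eta(t)$. ■

## 6. Concluding Remarks

A pairwise loss fits about $mC$ weights, yet over multinomial logistic models its worst-case sample size is at least that of a model with $mC^2$ weights. No choice of the smoothing parameter $\gamma$ or the ridge parameter $\lambda$ removes the extra factor. Comparing the correct class with $r$ rivals inside one softmax reduces it to $C/r$, up to logarithms.

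The results have limits. The lower bound concerns exact minimizers with a ridge penalty. It does not cover early stopping, other regularizers, adaptively weighted pairs, or the max-type loss of Crammer and Singer (2001). The matching upper bound is proved for the losses $\ell_r$, and the Gaussian exponent for $\ell_1$; neither is proved for the hinge.

The constant $K$ is also large. The theorems exhibit a mechanism for overfitting with many classes, but they do not establish that it caused the result on the 255-category collection. One could test this by measuring how unevenly the weights $A_i$ are spread over the training documents.

## References

Barron, A., & Cover, T. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37.

Bartlett, P., Jordan, M., & McAuliffe, J. (2006). Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101.

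Crammer, K., & Singer, Y. (2001). On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*, 2.

Daniely, A., Sabato, S., & Shalev-Shwartz, S. (2012). Multiclass learning approaches: A theoretical comparison with implications. *NIPS*.

Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24.

Doğan, Ü., Glasmachers, T., & Igel, C. (2016). A unified view on multi-class support vector classification. *JMLR*, 17.

Khetan, A., & Oh, S. (2016). Data-driven rank breaking for efficient rank aggregation. *JMLR*, 17.

Lei, Y., Doğan, Ü., Zhou, D.-X., & Kloft, M. (2019). Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, 65.

Liang, P., & Jordan, M. (2008). An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators. *ICML*.

Ma, Z., & Collins, M. (2018). Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. *EMNLP*.

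Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Annals of Statistics*, 20.

Rifkin, R., & Klautau, A. (2004). In defense of one-vs-all classification. *JMLR*, 5.

Tewari, A., & Bartlett, P. (2007). On the consistency of multiclass classification methods. *JMLR*, 8.

Titsias, M. (2016). One-vs-each approximation to softmax for scalable estimation of probabilities. *NIPS*.

Wang, Y., & Scott, C. (2020). Weston-Watkins hinge loss and ordered partitions. *NeurIPS*.

Weston, J., & Watkins, C. (1999). Support vector machines for multi-class pattern recognition. *ESANN*.

Zhang, J., Jin, R., Yang, Y., & Hauptmann, A. (2003). Modified logistic regression: An approximation to SVM and its applications in large-scale text categorization. *ICML*.

Zhang, T. (2004). Statistical analysis of some multi-category large margin classification methods. *JMLR*, 5.

Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34.

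## Appendix

**Proof of Proposition 1.** Convexity and invariance under relabeling follow from the definitions.

For a pairwise loss, the sum rule for subgradients gives $\alpha_k\in-\partial\phi(f_y-f_k)$. These numbers are nonnegative, and they cannot increase when the margin strictly increases. Since $\partial\phi(0)=\{-1\}$, they are at most 1 at nonnegative margins and at least 1 at nonpositive margins. This proves (a), (b) and (c).

For $\ell_r$, let $q^S$ be the softmax distribution of $f$ on $S\cup\{y\}$. Since $\Pr(k\in S)=1/\Lambda$,
$$\alpha_k(f,y)=\mathbb E[q_k^S\mid k\in S]\le\frac1{1+e^{f_y-f_k}} .$$

The numbers $\alpha_k(f,j)$ and $\alpha_j(f,k)$ average over the same denominators, with numerators $e^{f_k}$ and $e^{f_j}$ respectively. This proves (a).

In (b), the classes of $S\cap T$ have the highest scores in $S\cup\{y\}$. So $q^S(S\cap T)\ge|S\cap T|/(r+1)$, and
$$\sum_{k\in T}\alpha_k\ge\frac{\Lambda\,\mathbb E|S\cap T|}{r+1}=\frac{|T|}{r+1}\ge\frac{|T|}{2r}.$$

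Finally, for every $k\ne y$,
$$A(f,y)=\Lambda\,\mathbb E[1-q_y^S]\ge\mathbb E[1-q_y^S\mid k\in S]\ge\frac1{1+e^{f_y-f_k}} .$$
Applying this to $(f',y')$ and comparing with the upper bound on $\alpha_k(f,y)$ proves (c). ■
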